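# The worst-case gap between pre- and post-arrival approximate linear programs for network revenue management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grouping resources into subnetworks of size at most $q$ leads to two approximate linear programs for network revenue management with independent demand. The pre-arrival program gives the tighter bound but is exponentially large. The post-arrival program has a reduction of polynomial size for fixed $q$. We prove that the post-arrival bound never exceeds $q$ times the pre-arrival bound. On general networks with unit capacities, this factor is tight. Moreover, for fixed $q\ge2$, no polynomial-time upper bound on the optimal revenue can guarantee a smaller factor unless P = NP.

If all capacities are at least $c$, the worst-case factor is $\Theta(q^{1/c})$ for $c\le\ln q$ and $1+\Theta(\sqrt{\ln q/c})$ for $c\ge\ln q$, with hardness of the same order. Finally, exact reductions of the pre-arrival program in which fares enter only the objective need exponential size, already for hub-and-spoke networks with $q=2$.

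*Keywords:* Revenue management, Approximate dynamic programming, Reductions, Non-separability, Hardness of approximation

## 1. Introduction and literature review

A booking decision can be modeled as being taken just before or just after the customer's request is seen. For the exact dynamic program, the choice is immaterial. Laumer & Barz (2023) discovered that it matters once the value function is approximated by a sum of functions of subnetworks. The pre-arrival approximate linear program (ALP) gives a bound $Z_{NSEP}$, for which they found a compact reduction only in the case of a single non-affine subnetwork. The post-arrival ALP always reduces, but its bound $Z'_{NSEP}$ is weaker. In their separating example, the two differ by about half a percent.

How much can the timing of the decision cost, and can any efficient method recover the loss? Writing $q$ for the largest subnetwork size, we obtain the following answers under independent demand:

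1. Every instance satisfies $Z'_{NSEP}\le q\,Z_{NSEP}$. The case $q=1$ is the known reduction of the separable ALP.
2. The factor $q$ is tight on general networks with unit capacities. It remains tight for the heuristic reduction by which Laumer and Barz strengthen the post-arrival bound.
3. Unless P = NP, for fixed $q\ge2$ and $\varepsilon>0$, no polynomial-time upper bound on the optimal revenue is always at most $(q-\varepsilon)Z_{NSEP}$. In this worst-case sense, the post-arrival ALP is an optimal substitute for the pre-arrival ALP.
4. For capacities at least $c$, we determine the order of the worst-case gap, uniformly in $q$ and $c$, and prove hardness of the same order.
5. On hub-and-spoke networks with two-leg subnetworks, exact reductions with fares only in the objective need exponential size. This result uses no complexity assumption.

### 1.1. Literature review

Adelman (2007) introduced the affine ALP for network revenue management, and Tong & Topaloglu (2014) reduced it. For the separable piecewise linear approximation *SPL*, Kunnumkal & Talluri (2016) and Vossen & Zhang (2015) showed that the ALP has the value of a compact program, equivalent to the Lagrangian relaxation of Topaloglu (2009). Other basis functions are studied by Zhang, Samiedaluie, & Zhang (2022) and Adelman, Barz, & Olivares-Nadal (2025). Under customer choice, even the affine ALP is hard (Kunnumkal & Talluri, 2019). In our setting, the difficulty comes from the basis functions.

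The work closest to ours is Laumer & Barz (2023), who order the bounds but do not estimate their ratio. For weakly coupled dynamic programs, Adelman & Mersereau (2008) compare ALPs with Lagrangian relaxations. Brown & Zhang (2023) bound the difference by integrality gaps of separation problems and give conditions under which it is bounded or zero. If products use at most $k$ resources, the analysis of Ma, Rusmevichientong, Sumida, & Topaloglu (2020) bounds our ratio by $k+1$. Our bounds do not depend on $k$.

Several of our techniques have precedents. Favoring the least used states comes from Alaei (2014), and equalizing acceptance probabilities by extra coin flips is used by Ezra, Feldman, Gravin, & Tang (2022). Our large-capacity estimate adapts the reversed random walk of Dinev & Weinberg (2023). The hardness proof follows the multi-prover approach of Feige (1998), with a gadget related to his partition systems and to that of Hazan, Safra, & Schwartz (2006).

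### 1.2. Outline

Section 2 states the linear programs. Section 3 proves the factor $q$, Section 4 its tightness, and Section 5 the hardness result. Section 6 treats larger capacities and Section 7 exact reductions. Technical proofs are collected in the appendices.

## 2. Preliminaries

### 2.1. Model

Resource $i\in\mathcal I$ has integer capacity $c_i\ge1$, and product $j$ consumes $\mathbf a_j=(a_{ij})_i\in\{0,1\}^{\mathcal I}$. In period $t=1,\dots,T$, independently of the past, product $j$ is requested with probability $p_{t,j}$ at fare $f_{t,j}\ge0$. A dummy product ensures $\sum_jp_{t,j}=1$. Given remaining capacities $\mathbf r$, a binary offer vector $\mathbf u$ is feasible if $u_j\mathbf a_j\le\mathbf r$ for all $j$. The optimal expected revenue is $Z$.

We fix disjoint subnetworks $\mathcal I_1,\dots,\mathcal I_N$ with $|\mathcal I_n|\le q$. The remaining resources form $\mathcal I_{AL}$ and are approximated affinely. A subscript $n$ restricts a vector to $\mathcal I_n$. For offer probabilities $\mu=(\mu_{t,j})$, let

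$$F(\mu):=\sum_{t,j}p_{t,j}f_{t,j}\mu_{t,j},\qquad \rho_{t,i}(\mu):=c_i-\sum_{s<t}\sum_jp_{s,j}a_{ij}\mu_{s,j}.$$

### 2.2. The linear programs

The pre-arrival program $P_{NSEP}$ chooses distributions $X_t$ on feasible pairs $(\mathbf r,\mathbf u)$, with $\mathbf r=\mathbf c$ under $X_1$. It maximizes $F(\mu)$, where $\mu_{t,j}=\mathbb E_{X_t}u_j$, subject to

$$\mathbb E_{X_{t+1}}\phi(\mathbf r)=\mathbb E_{X_t}\sum_jp_{t,j}\,\phi(\mathbf r-u_j\mathbf a_j),\qquad t<T. \tag{1}$$

Here $\phi$ ranges over all functions of a single $\mathbf r_n$ and over the coordinates $r_i$, $i\in\mathcal I_{AL}$. The optimal value is $Z_{NSEP}$.

The post-arrival reduction $\widehat P'_{NSEP}$ has value $Z'_{NSEP}$. After eliminating the variables for rejection, it maximizes $F(\mu)$ subject to

$$0\le\xi_{t,n,j,\mathbf r_n}\le\varrho_{t,n,\mathbf r_n},\qquad\sum_{\mathbf r_n}\xi_{t,n,j,\mathbf r_n}=\mu_{t,j}, \tag{2}$$

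$$\varrho_{t+1,n,\mathbf r_n}=\varrho_{t,n,\mathbf r_n}+\sum_jp_{t,j}\big(\xi_{t,n,j,\mathbf r_n+\mathbf a_{n,j}}-\xi_{t,n,j,\mathbf r_n}\big), \tag{3}$$

$$a_{ij}\mu_{t,j}\le\rho_{t,i}(\mu),\qquad i\in\mathcal I_{AL}. \tag{4}$$

Here $\varrho_{1,n,\cdot}$ is the point mass at $\mathbf c_n$, and $\xi_{t,n,j,\mathbf r_n}=0$ unless $\mathbf a_{n,j}\le\mathbf r_n\le\mathbf c_n$. For fixed $q$, the program has polynomial size. When every resource is its own subnetwork, its value is $Z_{SPL}$.

The heuristic reduction $H_{NSEP}$ has value $Z^H_{NSEP}$. It adds, for $i\notin\mathcal I_n$,

$$\sum_{\mathbf r_n}\max_ja_{ij}\xi_{t,n,j,\mathbf r_n}\le\begin{cases}\rho_{t,i}(\mu),&i\in\mathcal I_{AL},\\ \sum_{\mathbf r_{n'}:\,r_i\ge1}\varrho_{t,n',\mathbf r_{n'}},&i\in\mathcal I_{n'}.\end{cases} \tag{5}$$

Theorem 3 of Laumer & Barz (2023) states that $Z\le Z_{NSEP}\le Z^H_{NSEP}\le Z'_{NSEP}$, and that $Z'_{NSEP}\le Z_{SPL}$ if $\mathcal I_{AL}=\emptyset$.

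**Running Example.** A hub has three spokes. Each spoke is a subnetwork consisting of an inbound and an outbound leg. All capacities and fares equal 1. In period $s=1,2,3$, one leg of spoke $s$ is requested, each with probability $1/2$. In period 4, one of the six connections $s\to s'$ is requested uniformly at random. It uses the inbound leg of $s$ and the outbound leg of $s'$.

Suppose the first three requests are accepted, which is easily checked to be optimal in each problem. Every spoke then retains one random leg, so $Z=3+1/4$. Constraint (1) lets us correlate the spokes freely, but no joint state supports more than two connections, so $Z_{NSEP}=3+1/3$. Constraint (2) permits a different correlation for each connection, so $Z'_{NSEP}=3+1/2$.

### 2.3. Local policies

A *local policy* for a set of resources is a randomized, history-dependent policy that faces the full request stream but respects only the capacities in that set. It chooses its offer vector $\mathbf U_t$ before seeing request $t$.

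Given $\mu$ with entries in $[0,1]$, put $\mathbf u_t(\theta):=(1_{\{\theta<\mu_{t,j}\}})_j$. For $0<\alpha\le1$, call a local policy *$\alpha$-nested* if each $\mathbf U_t$ has the law of $\mathbf u_t(\Theta)$ with $\Theta$ uniform on $[0,1/\alpha)$.

**Lemma 1.** *Let $\mu$ have entries in $[0,1]$ and satisfy (4).*

*(i) $\mu$ is feasible for $\widehat P'_{NSEP}$ if and only if every subnetwork has a local policy with $\mathbb E\mathbf U_t=\mu_t$ for all $t$.*

*(ii) If every subnetwork has an $\alpha$-nested local policy, then $Z_{NSEP}\ge\alpha F(\mu)$.*

The proof is in Appendix A. In the post-arrival program, subnetworks need only agree on the mean of the offer vector. To obtain a pre-arrival solution, we make them agree on its law.

## 3. An upper bound on the gap

**Theorem 1.** *For every instance and every choice of subnetworks of size at most $q$,*

$$\max\{Z'_{NSEP},\,Z_{SPL}\}\le q\,Z_{NSEP}.$$

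The theorem rests on the next lemma, which is proved in Appendix B. If all sales are scaled by $1/q$, then any $q-1$ resources are simultaneously available with probability at least $1/q$. We show that this event leaves enough room to manage the last resource, although it shrinks over time.

**Lemma 2.** *Suppose $|\mathcal I_n|\le q$ and every single resource $i\in\mathcal I_n$ has a local policy with $\mathbb E\mathbf U_t=\mu_t$ for all $t$. Then $\mathcal I_n$ has a $(1/q)$-nested local policy.*

**Proof of Theorem 1.** Let $\mu$ attain $Z'_{NSEP}$ or $Z_{SPL}$. A local policy for a subnetwork is also one for each of its resources, so Lemma 1(i) gives the hypothesis of Lemma 2 in both cases. Constraint (4) also holds in the second case, because $a_{ij}\mu_{t,j}\le\mathbb P(r_i\ge1)\le\mathbb Er_i=\rho_{t,i}(\mu)$ under the local policy of $i$. Lemmas 2 and 1(ii) now give $Z_{NSEP}\ge F(\mu)/q$. □

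## 4. Tightness of the bound

Draw elements of $\mathbb Z_q$ independently and uniformly. For $\mathbf r\in\{0,\dots,c\}^{\mathbb Z_q}$, let $W(\mathbf r)$ be the expected number of draws until some $g$ has appeared $r_g$ times. The function $W$ is nondecreasing, is at most $qc$, and vanishes if some $r_g=0$. Otherwise, with unit vectors $\mathbf e_g$,

$$W(\mathbf r)=1+\frac1q\sum_gW(\mathbf r-\mathbf e_g). \tag{6}$$

Define

$$B:=W(c,\dots,c),\qquad\beta(q,c):=qc/B.$$

In particular, $\beta(q,1)=q$. A *$(q,c)$-instance* has unit fares, stationary demand, capacity $c$ on every resource, subnetworks of size $q$, and $\mathcal I_{AL}=\emptyset$.

**Theorem 2.** *For $q\ge2$, $c\ge1$ and $\gamma<\beta(q,c)$, some $(q,c)$-instance satisfies $Z^H_{NSEP}>\gamma Z_{NSEP}$. Hence, over all instances with subnetworks of size at most $q$,*

$$\sup\frac{Z^H_{NSEP}}{Z_{NSEP}}=\sup\frac{Z'_{NSEP}}{Z_{NSEP}}=\sup\frac{Z_{SPL}}{Z_{NSEP}}=q.$$

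We bound $Z_{NSEP}$ with a potential. Let $\Phi\ge0$ be a nondecreasing sum of functions of single subnetworks. Suppose that, in every state, the available products whose sale lowers $\Phi$ by less than $\sigma>0$ have total request probability at most $\delta$. Summing (1) over time shows that the expected decreases of $\Phi$ total at most $\Phi(\mathbf c)$, where the last period uses $\Phi\ge0$. With unit fares, it follows that

$$Z_{NSEP}\le\Phi(\mathbf c)/\sigma+T\delta. \tag{7}$$

A *bundle* over a finite label set $\Sigma$ has one subnetwork for each map $\omega:\Sigma\to\mathbb Z_q$. Each subnetwork has resources $g\in\mathbb Z_q$ of capacity $c$. For a label $x\in\Sigma$ and a shift $h\in\mathbb Z_q$, the *pattern* $(x,h)$ uses resource $\omega(x)+h$ in every subnetwork $\omega$. Patterns with the same label and different shifts are disjoint.

The *potential* of the bundle is the average of $W(\mathbf r_\omega)$ over $\omega$. In a given state, label $x$ is *$\varepsilon$-cheap* if some pattern $(x,h)$ is available and its sale lowers the potential by less than $1-\varepsilon$.

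**Lemma 3.** *In every state of a bundle, at most $L:=q^3c^2/\varepsilon^2$ labels are $\varepsilon$-cheap.*

The proof is in Appendix C. It is essential that $L$ does not depend on $\Sigma$.

**Proof of Theorem 2.** Take one bundle, request all patterns with equal probability, and let $T=\lceil q^3c/\varepsilon\rceil$. Lemma 3 and (7) give

$$Z_{NSEP}\le B/(1-\varepsilon)+TL/|\Sigma|.$$

Give each subnetwork the following local policy. It first draws $g_0\in\mathbb Z_q$ uniformly. After $k<qc$ sales, its current resource is $g_0+\lfloor k/c\rfloor$. In each period, with probability $1/q$ it offers all patterns that use the current resource, and otherwise it offers nothing. After $qc$ sales it stops.

Until then, it sells with probability $q^{-2}$ per period, independently of $g_0$. Let $\pi_t$ be the probability that it has not stopped before period $t$. Every pattern is offered with probability $\pi_t/q^2$ in every subnetwork, so the state and offer probabilities satisfy (2) and (3).

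The left side of (5) is at most the probability $\pi_t/q$ of a nonempty offer. The right side is at least the probability $\pi_t/q$ that $i$ is current. Thus (5) holds as well.

The expected time needed for $qc$ sales is $q^3c\le\varepsilon T$. By Markov's inequality, $Z^H_{NSEP}\ge(1-\varepsilon)qc$. Let $|\Sigma|\to\infty$ and then $\varepsilon\to0$. The suprema follow from the case $c=1$ and Theorem 1. □

## 5. No efficient bound guarantees a smaller factor

One might hope to compete with $Z_{NSEP}$ through an entirely different upper bound on $Z$. Hardness of evaluating $Z_{NSEP}$ would not exclude this. We therefore construct instances in which either an actual policy earns much or the ALP bound is small.

**Theorem 3.** *Fix $q\ge2$, $c\ge1$ and $1\le\gamma<\beta(q,c)$. Given a $(q,c)$-instance and a number $z$, it is NP-hard to distinguish $Z>\gamma z$ from $Z_{NSEP}\le z$.*

Taking $c=1$ and using Theorem 1 gives an exact threshold.

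**Corollary 1.** *Fix $q\ge2$ and $\gamma\ge1$, and assume P ≠ NP. A number $\widehat Z$ with $Z\le\widehat Z\le\gamma Z_{NSEP}$ can be computed in polynomial time for all instances with subnetworks of size at most $q$ if and only if $\gamma\ge q$.*

We reduce from Label Cover. Its input is a bipartite multigraph with edge set $E$ and a map $\pi_e:\Sigma_0\to\Sigma_0$ for each edge. A vertex labeling $\ell$ satisfies $e=(v,w)$ if $\pi_e(\ell(v))=\ell(w)$. For every $\eta>0$ there is a finite $\Sigma_0$ for which it is NP-hard to distinguish whether some labeling satisfies all edges or every labeling satisfies at most an $\eta$-fraction (Arora, Lund, Motwani, Sudan, & Szegedy, 1998; Raz, 1998).

**Proof of Theorem 3.** Since $\gamma<qc/B$, we can fix an integer $m\ge2$ with

$$(m-1)qc>\gamma z_0,\qquad z_0:=\frac{m^2(m+1)}{(m-1)^2}B+1.$$

Set $\varepsilon=1/m$, $L=q^3c^2m^2$ and $\eta=\big(m^4(m+1)^mqcL^2\big)^{-1}$. Take a Label Cover instance for this $\eta$. Let $\Sigma=\Sigma_0^m$, $M=|E|^m$ and $z=Mz_0$.

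*Step 1: Construction.* A *test* is a tuple $\tau=(e_1,\dots,e_m)\in E^m$, with $e_k=(v_k,w_k)$. Its $k$-th *question*, and the $k$-th *answer* for $x\in\Sigma$, are

$$Q_k(\tau)=(v_1,\dots,v_{k-1},w_k,v_{k+1},\dots,v_m),$$
$$A_k(\tau,x)=(x_1,\dots,x_{k-1},\pi_{e_k}(x_k),x_{k+1},\dots,x_m).$$

The $m$ questions of a test are distinct, and any two answers determine $x$.

If question $Q$ occurs in $d(Q)$ tests, create $(m+1)d(Q)$ bundles over $\Sigma$ for it. This gives $m(m+1)M$ bundles in total.

A request consists of uniform independent $\tau$, $x\in\Sigma$ and $h\in\mathbb Z_q$, together with an independent uniform bundle $b_k$ of $Q_k(\tau)$ for each $k$. The requested product uses pattern $(A_k(\tau,x),h)$ in $b_k$ for every $k$. The horizon is

$$T=m^2(m+1)^mqc\,|\Sigma|M.$$

Since $m,q,c,|\Sigma|$ are constants, this $(q,c)$-instance has polynomial size.

*Step 2: Some labeling $\ell$ satisfies all edges.* Accept an available request if $x=(\ell(v_1),\dots,\ell(v_m))$ and fewer than $mc$ requests with the same pair $(\tau,h)$ have been accepted.

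Bundles of $Q$ then sell only the label obtained by applying $\ell$ to each entry of $Q$, so different shifts never compete. For a given shift, these bundles make at most $mc\,d(Q)$ sales. Hence that shift is sold out in at most $m\,d(Q)$ of the $(m+1)d(Q)$ bundles.

Until its quota is met, each pair $(\tau,h)$ therefore receives a sale with conditional probability at least $\big(qM|\Sigma|(m+1)^m\big)^{-1}$ per period. The expected time to meet the quota is at most $T/m$. Markov's inequality gives

$$Z\ge(1-1/m)\cdot mc\cdot qM>\gamma z.$$

*Step 3: Every labeling satisfies at most an $\eta$-fraction.* Fix a state and indices $k\ne k'$. Given the test and bundles of a request, let $\nu$ count the $x\in\Sigma$ for which $A_k(\tau,x)$ is $\varepsilon$-cheap in $b_k$ and $A_{k'}(\tau,x)$ is $\varepsilon$-cheap in $b_{k'}$. We claim that $\mathbb E\nu\le L^2\eta$.

Independently for each question $Q$, choose a uniform bundle of $Q$ and then a uniform cheap label $y(Q)$ of that bundle. Choose an arbitrary label if none is cheap. For a uniform test $\tau$, consider the event that some $x$ satisfies

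$$y(Q_k(\tau))=A_k(\tau,x)\quad\text{and}\quad y(Q_{k'}(\tau))=A_{k'}(\tau,x).$$

Two answers determine $x$, so by Lemma 3 this event has probability at least $\mathbb E\nu/L^2$. It also implies

$$\pi_{e_k}\big(y(Q_{k'}(\tau))_k\big)=y(Q_k(\tau))_k.$$

Fix $y$ and all edges except $e_k$. Then $y(Q_{k'}(\tau))_k$ depends only on $v_k$, and $y(Q_k(\tau))_k$ depends only on $w_k$. These values form a labeling, so the event has probability at most $\eta$. This proves the claim.

A request thus has two or more cheap answers with probability at most $\delta=m^2L^2\eta/|\Sigma|$. Let $\Phi$ be the sum of all bundle potentials. Every other available request lowers $\Phi$ by at least $\sigma=(m-1)(1-1/m)$. Since $\Phi(\mathbf c)=m(m+1)MB$ and $T\delta=M$, inequality (7) gives $Z_{NSEP}\le z$. □

## 6. Influence of the capacity

Let $\kappa(q,c)$ be the supremum of $Z'_{NSEP}/Z_{NSEP}$ over instances with subnetworks of size at most $q$ and capacities at least $c$. We have shown that $\kappa(q,1)=q$ and $\kappa(q,c)\ge\beta(q,c)$. The next result shows that $\beta(q,c)$, and hence Theorem 3, has the right order for every capacity.

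**Theorem 4.** *For all $q\ge2$ and $c\ge1$,*

$$q^{1/c}\le\beta(q,c)\le\kappa(q,c)\le4e\,q^{1/c},\qquad\frac1{\kappa(q,c)}\ge1-5\sqrt{\frac{\ln(q+1)}c}.$$

*There are absolute constants $C_1,C_2>0$ such that, whenever $c\ge\ln q$,*

$$1+C_1\sqrt{\ln q/c}\le\beta(q,c)\le\kappa(q,c)\le1+C_2\sqrt{\ln q/c}.$$

The proof is in Appendix D. For $q=2$, the number $B$ is the expected length of a fair series played to $c$ wins, so $\beta(2,c)=\big(1-\binom{2c}{c}4^{-c}\big)^{-1}$. The gap can therefore exceed 37% with 4 seats per leg, and 9% with 46 seats per leg.

## 7. Exact reductions for hub-and-spoke networks

The instances above have products that use many resources. Exact reduction already fails when products use at most two.

Fix all data except the fares. An *exact reduction* is a linear program whose constraints do not involve the fares, whose objective is $F(\mu)$ for a fixed linear function $\mu$ of its variables, and whose value is $Z_{NSEP}$ for all $f\ge0$. This includes the weak equivalence that is known for *SPL*.

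**Theorem 5.** *There are hub-and-spoke instances with $2k$ spokes, unit capacities, two-leg subnetworks and $T=2k+1$ for which every exact reduction has $2^{\Omega(k)}$ inequalities.*

**Proof.** Extend the running example to the spokes $1,\dots,k,\bar1,\dots,\bar k$. Keep only the $O(k^2)$ coordinates of $\mu$ with $p_{t,j}>0$. Write $\mu_{ss'}$ for the coordinate of connection $s\to s'$ in the last period.

Let $\mathcal M$ consist of all $\mu\ge0$ dominated by some $\mu^*$ attainable in $P_{NSEP}$. By separation, the optimal values for $f\ge0$ determine $\mathcal M$. Adding $O(k^2)$ inequalities to an exact reduction thus gives a polyhedron that projects onto $\mathcal M$. We now pass to three successive faces of $\mathcal M$.

First, set all coordinates of the first $2k$ periods to 1. In a solution attaining $\mu^*$, every spoke then has exactly one leg left at time $T$. The random set $S$ of spokes with an inbound leg left satisfies $\mathbb P(s\in S)=1/2$, and

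$$\mu_{ss'}\le\mathbb P(s\in S,\ s'\notin S).$$

Second, require equality in $\mu_{s\bar s}+\mu_{\bar ss}\le1$ for $s\le k$. Then $S$ contains exactly one of $s$ and $\bar s$.

Third, for distinct $s,s'\le k$, require equality in the now valid inequality $\mu_{ss'}+\mu_{s\overline{s'}}\le1/2$. This forces $\mu_{ss'}=\mathbb P(s\in S,\ s'\notin S)$.

On the resulting face, $(\mu_{ss'}+\mu_{s's})_{s<s'\le k}$ is a convex combination of cut vectors of the complete graph $K_k$. Every cut vector occurs. To obtain it, extend one side of the cut to a set containing exactly one of each pair $s,\bar s$. Let $S$ be this set or its complement with equal probability, and offer all available connections.

Hence a face of $\mathcal M$ projects onto the cut polytope of $K_k$. Every polyhedron that projects onto this polytope has $2^{\Omega(k)}$ inequalities (Fiorini, Massar, Pokutta, Tiwary, & de Wolf, 2015). □

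## 8. Conclusion

Moving the decision behind the arrival weakens the non-separable bound by a worst-case factor equal to the subnetwork size. Unless P = NP, no efficiently computable upper bound has a better guarantee. The exact compact reduction of the separable ALP is thus the case $q=1$ of a general threshold.

These are worst-case statements about bounds. They do not assess the induced policies, and they are compatible with the small gaps that Laumer & Barz (2023) report. The exact value of $\kappa(q,c)$ for $c\ge2$ remains open, as does the worst-case gap when products use few resources.

## Appendix A. Proof of Lemma 1

(i) Given local policies, let $\varrho_{t,n,\mathbf r_n}$ be the probability of state $\mathbf r_n$ at time $t$. Let $\xi_{t,n,j,\mathbf r_n}$ be the probability of being in that state and offering $j$. Then (2) and (3) hold. Conversely, given a solution, offer each $j$ with probability $\xi_{t,n,j,\mathbf r_n}/\varrho_{t,n,\mathbf r_n}$ in state $\mathbf r_n$. By (3) and induction, the state has law $\varrho_{t,n,\cdot}$, so $\mathbb E\mathbf U_t=\mu_t$.

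(ii) To define $X_t$, draw $\mathbf u$ from the common law of the offer vectors. For each $n$, draw $\mathbf r_n$ from its conditional law given $\mathbf U_t=\mathbf u$ under the $n$-th local policy.

For $i\in\mathcal I_{AL}$, let $\chi_i=\max_ja_{ij}u_j$. By (4),

$$\mathbb E\chi_i=\alpha\max_ja_{ij}\mu_{t,j}\le\rho_{t,i}(\mu)\le\rho_{t,i}(\alpha\mu)\le c_i.$$

We can therefore choose $r_i$ as a random mixture of $\chi_i$ and $c_i$ with mean $\rho_{t,i}(\alpha\mu)$. The pair $(\mathbf r,\mathbf u)$ is feasible, and $\mathbf r=\mathbf c$ at $t=1$. Equation (1) holds for each subnetwork by its local dynamics, and for $i\in\mathcal I_{AL}$ by the definition of $\rho$. The objective value is $\alpha F(\mu)$. □

## Appendix B. Proof of Lemma 2

Call one resource of $\mathcal I_n$ resource 1. Let $Y^*_t$ be its sales before period $t$ under its own local policy. Let $Y_t$ be its sales under the policy we construct, and let $\mathcal L_t$ be the event that no *other* resource of $\mathcal I_n$ is sold out at the start of period $t$. For $k=0,\dots,c_1$, define

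$$G_t(k):=q\,\mathbb E\big[(Y_t-k)^+1_{\mathcal L_t}\big],\qquad G^*_t(k):=\mathbb E(Y^*_t-k)^+.$$

Assume inductively that our policy is feasible and has the required offer laws before period $t$, and that $G_t\le G^*_t$. This holds for $t=1$.

*Step 1: The offer in period $t$.* The expected sales of resource $i$ so far are $1/q$ times those under its own policy, hence at most $c_i/q$. So $i$ is sold out with probability at most $1/q$, and a union bound gives $q\,\mathbb P(\mathcal L_t)\ge1$.

Let $K=Y_t$ on $\mathcal L_t$ and $K=\infty$ otherwise. Given $K=k$, draw $\Theta$ uniformly from $[\,q\mathbb P(K<k),\,q\mathbb P(K\le k))$, and offer $\mathbf u_t(\Theta)$. Then $\Theta$ is uniform on $[0,q)$, as required.

For $k\ge1$, we have $q\,\mathbb P(\mathcal L_t,Y_t\ge k)=G_t(k-1)-G_t(k)$. Therefore,

$$\Theta\ge1-\big(G_t(k-1)-G_t(k)\big)\quad\text{on }\mathcal L_t\cap\{Y_t\ge k\}. \tag{B.1}$$

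*Step 2: Feasibility.* Outside $\mathcal L_t$, we have $\Theta\ge1$ and nothing is offered. On $\mathcal L_t$, only resource 1 can be sold out. If $j$ uses resource 1, then

$$G_t(c_1-1)\le G^*_t(c_1-1)=\mathbb P(Y^*_t=c_1)\le1-\mu_{t,j}.$$

By (B.1), $\Theta\ge\mu_{t,j}$ on $\mathcal L_t\cap\{Y_t=c_1\}$, so $j$ is not offered there.

*Step 3: The invariant.* For $k=0$, we have $G_{t+1}(0)\le q\,\mathbb EY_{t+1}=G^*_{t+1}(0)$. For $k\ge1$, put

$$\psi(x):=\sum_jp_{t,j}a_{1j}(\mu_{t,j}-1+x)^+.$$

A sale of resource 1 raises $(Y_t-k)^+$ exactly when $Y_t\ge k$. Using $\mathcal L_{t+1}\subseteq\mathcal L_t$, (B.1) and the density $1/q$ of $\Theta$, we get

$$\begin{aligned}G_{t+1}(k)&\le G_t(k)+\sum_jp_{t,j}a_{1j}\,q\,\mathbb P(\mathcal L_t,\,Y_t\ge k,\,\Theta<\mu_{t,j})\\&\le G_t(k)+\psi\big(G_t(k-1)-G_t(k)\big).\end{aligned}$$

Under the policy of resource 1, the event that $Y^*_t\ge k$ and $j$ is offered has probability at least $(\mu_{t,j}-1+\mathbb P(Y^*_t\ge k))^+$. Hence

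$$G^*_{t+1}(k)\ge G^*_t(k)+\psi\big(G^*_t(k-1)-G^*_t(k)\big).$$

The function $\psi$ is nondecreasing, and it is 1-Lipschitz because $\sum_jp_{t,j}=1$. Thus $(x,y)\mapsto y+\psi(x-y)$ is nondecreasing in both arguments, and $G_{t+1}\le G^*_{t+1}$ follows. □

## Appendix C. Proof of Lemma 3

Define $\Delta(\mathbf r,g)=W(\mathbf r)-W(\mathbf r-\mathbf e_g)$ if $r_g\ge1$, and $\Delta(\mathbf r,g)=q$ otherwise. Then $0\le\Delta\le qc$. Moreover, $\frac1q\sum_g\Delta(\mathbf r,g)\ge1$ for every $\mathbf r$. This follows from (6) if all entries are positive, and from the definition if some entry is zero.

Take $l\ge1$ distinct cheap labels and one witnessing pattern for each. Let $\nu_\omega(g)$ be the fraction of these patterns that use resource $g$ in subnetwork $\omega$. For uniform $\omega$, the variable $l\nu_\omega(g)$ is binomial with parameters $l$ and $1/q$. Hence $\mathbb E|\nu_\omega(g)-1/q|\le(ql)^{-1/2}$.

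All witnessing patterns are available, so averaging their decreases in potential gives

$$1-\varepsilon>\mathbb E\sum_g\nu_\omega(g)\Delta(\mathbf r_\omega,g)\ge1-q^2c\,(ql)^{-1/2}.$$

Thus $l<q^3c^2/\varepsilon^2$. □

## Appendix D. Proof of Theorem 4

### D.1. Upper bounds on κ

Let $\mu$ attain $Z'_{NSEP}$. Fix a subnetwork and $s,\varphi\in(0,1)$. Draw tentative offers $\mathbf u_t(\Theta_t)$ with independent $\Theta_t$ uniform on $[0,1/s)$. For a resource $i$ of the subnetwork, let $D_t$ indicate that request $t$ is tentatively accepted and uses $i$. The $D_t$ are independent, and $\sum_t\mathbb ED_t\le sc_i$ by Lemma 1(i).

Suppose each resource is declared open or closed in period $t$, based on its $D_1,\dots,D_{t-1}$, such that:

- (a) whenever $i$ is open, the sum of $D_{t'}$ over its earlier open periods is less than $c_i$;
- (b) in every period, $i$ is closed with probability at most $\varphi/q$.

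All resources of the subnetwork are then open with some probability $o_t\ge1-\varphi$. On that event, make the tentative offer with probability $(1-\varphi)/o_t$. In all other cases, offer nothing. This local policy is feasible by (a). It is $s(1-\varphi)$-nested because openness is independent of $\Theta_t$. Lemma 1(ii) gives

$$1/\kappa(q,c)\ge s(1-\varphi).$$

*First rule.* Let $s=(2eq^{1/c})^{-1}$, and close $i$ once $\sum_{t'<t}D_{t'}\ge c_i$. This has probability at most $(sc_i)^{c_i}/c_i!\le(es)^c\le1/(2q)$. Taking $\varphi=1/2$ gives $\kappa(q,c)\le4eq^{1/c}$.

*Second rule.* Let $\lambda=\sqrt{\ln(q+1)/c}$, where we may assume $\lambda<1/5$. Put $s=1-2\lambda$ and $w_t=(1+\lambda)\mathbb ED_t$, and define

$$S_1=0,\qquad S_{t+1}=\min\{\lambda c+1,\ (S_t+D_t-w_t)^+\}.$$

Declare $i$ open if $S_t\le\lambda c$. We have $S_{t+1}\ge S_t+D_t-w_t$ in open periods and $S_{t+1}\ge S_t-w_t$ always. In an open period, the sum in (a) is therefore at most

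$$\lambda c+(1+\lambda)(1-2\lambda)c_i<c_i.$$

For (b), suppose $S_t>\lambda c$, and let $t_0$ be the last earlier time with $S_{t_0}=0$. For $t_0\le t'<t$,

$$R_{t'}:=\sum_{l=t'}^{t-1}(D_l-w_l)\ge S_t-S_{t'}>-1,\qquad\text{and}\qquad R_{t_0}>\lambda c.$$

So the walk $R$, run backwards from $R_t=0$, exceeds $\lambda c$ before falling to $-1$ or below. Let $P$ be the probability of this latter event.

Since $e^\lambda-1\le\lambda(1+\lambda)$, we have $\mathbb Ee^{\lambda(D_l-w_l)}\le1$, and $e^{\lambda R}$ is a supermartingale in backward time. Stop it when $R$ leaves $(-1,\lambda c]$ or time 1 is reached. The stopped value of $R$ is at least $-3$, so

$$1\ge Pe^{\lambda^2c}+(1-P)e^{-3\lambda}\ge1+Pq-3\lambda.$$

Thus (b) holds with $\varphi=3\lambda$, and $1/\kappa(q,c)\ge1-5\lambda$.

Now let $c\ge\ln q$. If $\lambda\le1/10$, then $\kappa(q,c)\le1+10\lambda$. Otherwise, the first rule gives $\kappa(q,c)\le4e^2\le40e^2\lambda$. Since $\ln(q+1)\le2\ln q$, this yields $C_2$.

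### D.2. Lower bounds on β

Perform the draws defining $B$ at the points of a Poisson process of rate $q$. The times $\Gamma_1,\dots,\Gamma_q$ at which the $q$ elements make their $c$-th appearance are independent gamma variables of shape $c$ and rate 1. Wald's identity gives

$$1/\beta(q,c)=\mathbb E\min_g\Gamma_g\,/\,c.$$

The hazard rate of $\Gamma_1$ is proportional to $x^{c-1}/\sum_{k<c}(x^k/k!)$. Its integral $\Lambda$ therefore satisfies $\Lambda(ax)\ge a^c\Lambda(x)$ for $0<a\le1$. With $a=q^{-1/c}$, we obtain $\mathbb P(\min_g\Gamma_g>ax)\le\mathbb P(\Gamma_1>x)$. Integrating gives $\beta(q,c)\ge q^{1/c}$.

Finally, let $c\ge\ln q$. Let $p_0$ be the infimum, over real $a\ge1$, of the probability that a gamma variable of shape $a$ is at most $a-\sqrt a/2$. By continuity and the central limit theorem, $0<p_0<1/e$. Put $m=\lceil\ln q/\ln(1/p_0)\rceil\le c$.

Splitting $\Gamma_g$ into $m$ independent summands of shape $c/m$ gives

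$$\mathbb P\big(\Gamma_g\le c-\sqrt{cm}/2\big)\ge p_0^m\ge p_0/q.$$

By Jensen's inequality and $q-1\ge q/2$,

$$c-\mathbb E\min_g\Gamma_g=\mathbb E\big(\Gamma_1-\min_{g\ge2}\Gamma_g\big)^+\ge\mathbb E\big(c-\min_{g\ge2}\Gamma_g\big)^+\ge\big(1-e^{-p_0/2}\big)\frac{\sqrt{cm}}2.$$

Dividing by $c$ and using $\beta-1\ge1-1/\beta$ yields $C_1$. □
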